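# The number of splitting steps for minimizing sums of the largest eigenvalues of symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sum of the κ largest eigenvalues of an affine symmetric matrix function of order n can be decreased by splitting a multiple eigenvalue as directed by a dual matrix. This paper counts the splitting steps of the resulting idealized active set method, in which each splitting is followed by exact local minimization with the remaining multiplicity retained. If κ ≤ 2 or κ ≥ n − 2 there are at most 4n steps. For every other κ, and n large, there is an open set of problems on which the method, from a suitable starting point, needs $2^{n^{2-o(1)}}$ steps under every pivot rule. It never takes more than $2^{O(n^2)}$. The worst case is $2^{\Theta(n^2)}$ when κ and n − κ are both proportional to n, and also for the spectral radius. The size of the coefficients in the examples is not estimated.

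**Key words:** symmetric matrix, sum of eigenvalues, dual matrix, active set method, pivot rule, lower bound.

**Short title:** Counting splitting steps

## 1 Introduction

Let $A(x)=A_0+\sum_{k=1}^m x_kA_k$, where the $A_k$ are real symmetric matrices of order $n$. Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $A(x)$. For $1\le\kappa\le n-1$ define

$$f_\kappa(x)=\sum_{i=1}^{\kappa}\lambda_i,\qquad g_1(x)=\max\{\lambda_1,-\lambda_n\},\qquad \kappa^*=\min\{\kappa,n-\kappa\}. \tag{1.1}$$

At a nondegenerate point which minimizes $f_\kappa$ subject to the current multiplicity of $\lambda_\kappa$, Overton and Womersley (1993) compute a dual matrix $\tilde U$. The point is optimal if $0\le\tilde U\le I$. Otherwise their Theorem 3.12 gives descent by moving one eigenvalue out of the cluster: upward if $\tilde U$ has an eigenvalue above 1, downward if it has a negative one. They recommend retaining multiplicity where possible.

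Alternating these two operations gives an analogue of the simplex method. Overton and Womersley do not specify a complete algorithm of this kind, so Section 3.1 defines one. It leaves every choice free and grants exact local minimization at no cost. The question considered here is how large the number $L$ of splitting steps can be.

After the notation in Section 2, it is shown in Section 3 that

$$L\le 4n\quad\text{if }\kappa^*\le2,\qquad\qquad \log_2L\le 2n^2+n+1\quad\text{for all }\kappa. \tag{1.2}$$

The main result is that for $\kappa^*\ge3$ and large $n$ there are a problem and a starting point for which every run reaching a minimizer has

$$\log_2L\ \ge\ \max\{\,n^2\exp(-C\sqrt{\log n}),\ (\kappa^*)^2/60\,\}, \tag{1.3}$$

where $C$ is an absolute constant. Thus the worst case jumps from at most linear to superexponential between the sum of two eigenvalues and the sum of three.

The bound (1.3) holds whichever infeasible dual eigenvalues are selected, however many are selected at once, and whichever descent paths are followed. The points visited during these steps are nondegenerate, and the Appendix shows that the examples survive all small perturbations. Section 4 shows that the worst case for the spectral radius $g_1$ is $2^{\Theta(n^2)}$.

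The reason for the jump is the upper bound $\tilde U\le I$, which is redundant when $\kappa=1$. A path on which the cluster is first split only upward, and then only downward, has to pass through a point where the cluster is whole. In the examples the dual matrices demand such a reversal at every step.

Splitting for $\kappa=1$ is due to Overton (1988), and a simplex-type method for semi-definite programs was given by Pataki (1996). The analyses of Overton and Womersley (1995) and Shapiro and Fan (1995) concern local convergence once the multiplicity is known. The case $\kappa=1$ of (1.2) is essentially the known principle that a rank-deficient local minimizer of a factored semi-definite program is optimal; see Journée, Bach, Absil and Sepulchre (2010). The second bound in (1.2) follows the use of Bézout's theorem by Fawzi and Safey El Din (2018).

The closest earlier lower bounds are polyhedral. For diagonal matrices the problem is a linear program, and examples in the style of Klee and Minty (1972) defeat particular pivot rules. Such examples cannot give (1.3), for two reasons. First, there are only $3^n$ ways to place the diagonal entries above, at or below $\lambda_\kappa$. Second, a linear program always has a monotone edge path of quasi-polynomial length (Kalai (1992)).

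Disser and Mosis (2025) and Bach, Disser, Huiberts and Mosis (2025) proved singly exponential bounds, for all pivot rules, for an active set method on polytopes. Their optimization problems are nonconvex. As in the latter paper, the iterates below follow the boundary of a planar projection, but here the problem is convex and the exponent is nearly quadratic in $n$.

The lower bounds concern the method, not the intrinsic difficulty of minimizing $f_\kappa$, which is a semi-definite program. Several parameters are chosen sufficiently small, and no bound on the bit length of the data is claimed.

## 2 Notation

The following notation is used.

1. $\mathcal S_n$ is the space of real symmetric matrices of order $n$, with the positive semi-definite order.
2. $\langle A,B\rangle=\mathrm{tr}(AB^T)$, and $|\cdot|$ is the associated norm.
3. $N_+$ and $N_-$ are the positive and negative parts of $N\in\mathcal S_n$, so that $N=N_+-N_-$.
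4. $\dot A(d)=\sum_k d_kA_k$, and $J=[-\frac12,\frac12]$.

Suppose the indices of a symmetric matrix $N$ are divided into *leading* and *trailing* ones, and the trailing block $T$ is nonsingular. Write

$$N=\begin{bmatrix}S&C^T\\ C&T\end{bmatrix},\qquad K=\begin{bmatrix}I\\-T^{-1}C\end{bmatrix},\qquad W(N)=K^TNK=S-C^TT^{-1}C .$$

The inertia of $N$ is the sum of the inertias of $T$ and of the Schur complement $W$. Moreover

$$\ker N=K\ker W,\qquad dW=K^T(dN)K. \tag{2.1}$$

A point $x$ has *type* $(r,s)$ if $r$ eigenvalues of $A(x)$ are larger than $\lambda_\kappa$ and $s$ are smaller. The multiplicity of $\lambda_\kappa$ is $t=n-r-s$. The columns of $P$ and $Q$ are orthonormal eigenvectors for the $r$ larger eigenvalues and for $\lambda_\kappa$ respectively.

The point is a *kink* if $\lambda_\kappa=\lambda_{\kappa+1}$. A kink is *nondegenerate* if $I$ and the matrices $Q^TA_kQ$ span $\mathcal S_t$. It is *critical* if there is a *dual matrix* $\tilde U\in\mathcal S_t$ such that

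$$U=PP^T+Q\tilde UQ^T\quad\text{satisfies}\quad \mathrm{tr}(U)=\kappa,\quad \langle A_k,U\rangle=0,\ \ k=1,\dots,m. \tag{2.2}$$

No inequalities are imposed in (2.2). At a nondegenerate kink there is at most one dual matrix.

Three results of Overton and Womersley (1993, Section 3) are needed.

**(F1)** The sum $f_\kappa(A)$ is the maximum of $\langle A,U\rangle$ over $0\le U\le I$, $\mathrm{tr}(U)=\kappa$, and every maximizer has the form $PP^T+Q\tilde UQ^T$. A kink minimizes $f_\kappa$ if and only if (2.2) holds with $0\le\tilde U\le I$.

**(F2)** The directional derivative is $f'_\kappa(x;d)=\mathrm{tr}(P^T\dot A(d)P)+f_{\kappa-r}(Q^T\dot A(d)Q)$.

**(F3)** At a critical kink let $\tilde Uz=\theta z$ with $|z|=1$. If $Q^T\dot A(d)Q=\delta I+zz^T$ then $f'_\kappa(x;d)=1-\theta$. If $Q^T\dot A(d)Q=\delta I-zz^T$ then $f'_\kappa(x;d)=\theta$.

## 3 Sum of the largest eigenvalues

Section 3.1 defines the method and Section 3.2 proves the upper bounds. Section 3.3 constructs matrix functions with a rapidly oscillating coordinate, and Section 3.4 gives a lemma on constrained critical points. Section 3.5 turns each oscillation into a forced step, and Section 3.6 deduces (1.3).

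### 3.1 Splitting steps

For $r<\kappa$ and $s<n-\kappa$ let

$$\mathcal M_{r,s}=\{\,x:\lambda_{r+1}=\cdots=\lambda_{n-s}\,\}. \tag{3.1}$$

This is the closed set of kinks whose type is at most $(r,s)$ in both components. If $r\ge\kappa$ or $s\ge n-\kappa$, no multiplicity remains to be retained, and we put $\mathcal M_{r,s}=\mathbf R^m$.

Let $x$ be a nondegenerate critical kink of type $(r,s)$ which is not optimal. A **splitting step** from $x$ has two parts.

1. Choose integers $p,q\ge0$, not both zero. Here $p$ is at most the number of eigenvalues of $\tilde U$ above 1, and $q$ is at most the number below 0.
2. Follow any continuous path in $\mathcal M_{r+p,s+q}$ on which $f_\kappa\le f_\kappa(x)$. End at a local minimizer $x'$ of $f_\kappa$ on this set with $f_\kappa(x')<f_\kappa(x)$.

The choice $p+q=1$ corresponds to (F3). A *run* of length $L$ is a sequence $x^0,\dots,x^L$ in which each point arises from its predecessor by a splitting step.

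**Lemma 3.1** *Let $x$ be a nondegenerate kink of type $(r,s)$ which locally minimizes $f_\kappa$ on $\mathcal M_{r',s'}$, where $r'\ge r$ and $s'\ge s$. Then $x$ is critical. If $r'>r$ then $\tilde U\le I$, and if $s'>s$ then $\tilde U\ge0$.*

**Proof:** Use an eigenvector basis of $A(x)$ with the columns of $Q$ leading. The map $(x',\nu)\mapsto W(A(x')-\nu I)$ vanishes at $(x,\lambda_\kappa)$. Its derivative there,

$$H(d,\delta)=Q^T\dot A(d)Q-\delta I,$$

is onto. By the implicit function theorem, each $(d,\delta)$ is tangent to a smooth curve, with parameter $\alpha$, on which $W=\alpha H(d,\delta)$. When $H(d,\delta)$ is $0$, $zz^T$ or $-zz^T$, the curve lies for small $\alpha\ge0$ in $\mathcal M_{r,s}$, $\mathcal M_{r+1,s}$ or $\mathcal M_{r,s+1}$ respectively. Since $f_\kappa$ is Lipschitz, its initial derivative along the curve is $f'_\kappa(x;d)$.

Apply the first case to $\pm(d,\delta)$. By (F2), the linear form $\mathrm{tr}(P^T\dot A(d)P)+(\kappa-r)\delta$ vanishes on the kernel of $H$. It therefore equals $-\langle\tilde U,H(d,\delta)\rangle$ for some $\tilde U$, which is (2.2). The other two cases and (F3) give the inequalities. ∎

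**Remark:** If $f_\kappa$ has bounded level sets, a step exists for every admissible $(p,q)$. Indeed, the part of $\mathcal M_{r+p,s+q}$ where $f_\kappa\le f_\kappa(x)$ is compact and semialgebraic, so its components are relatively open and path connected. By the lemma, $x$ is not a local minimizer, and $x'$ may be any minimizer over the component containing $x$.

### 3.2 Upper bounds

**Theorem 3.2** *If $\kappa^*\le2$, every run has length at most $4n$.*

**Proof:** Let $\hat A=(n-\kappa)^{-1}\mathrm{tr}(A)I-A$. Then $f_{n-\kappa}(\hat A)=f_\kappa(A)$. Passing to $\hat A$ interchanges $r$ and $s$ and replaces $\tilde U$ by $I-\tilde U$, so it preserves runs. We may therefore assume $\kappa\le2$.

Let step $j$ start at $x^j$, of type $(r_j,s_j)$, and use $(p_j,q_j)$. Consider only the steps $j\le L-2$. Their end points do not minimize the convex function $f_\kappa$, so

$$r_{j+1}\le r_j+p_j<\kappa,\qquad s_{j+1}\le s_j+q_j<n-\kappa .$$

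Call the step *exceptional* if $s_{j+1}<s_j+q_j$. In that case $\tilde U\ge0$ at $x^{j+1}$ by Lemma 3.1. Its trace $\kappa-r_{j+1}$ cannot be 1, since $x^{j+1}$ would then be optimal. Hence $\kappa=2$ and $r_{j+1}=0$. The matrix $U$ in (2.2) is positive semi-definite with trace 2, so for all $x$

$$2\lambda_1(A(x))\ge\langle A(x),U\rangle=2\lambda_1(A(x^{j+1}))=f_2(x^{j+1}).$$

Thus $f_2(x^{j+1})=2\min_x\lambda_1(A(x))$. The values in a run strictly decrease, so at most one step is exceptional. As $0\le s_j\le n-2$, at most $2n-3$ of the steps considered have $q_j>0$.

If $q_j=0$, then $\kappa=2$, $r_j=0$ and $p_j=1$. Suppose this happens for both $j$ and $j+1$. Then $r_{j+1}<r_j+p_j$, so $\tilde U\le I$ at $x^{j+1}$, contradicting $p_{j+1}=1$. Therefore $L-1\le2(2n-3)+1$. ∎

**Theorem 3.3** *For every $\kappa$, every run has length at most $2^{2n^2+n+1}$.*

**Proof:** It suffices to count the values of $f_\kappa$ at critical kinks. After discarding redundant variables, $m\le n(n+1)/2$. Consider the cubic polynomial

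$$\mathcal L=\kappa\nu+\mathrm{tr}(FF^T)+\langle U,\ A(x)-\nu I-FF^T+HH^T\rangle \tag{3.2}$$

in $x$, $\nu$, $U\in\mathcal S_n$, $F\in\mathbf R^{n\times\kappa}$ and $H\in\mathbf R^{n\times(n-\kappa)}$. It has at most $2n^2+n+1$ variables.

At a critical kink take $U$ from (2.2), $\nu=\lambda_\kappa$, $FF^T=(A-\nu I)_+$ and $HH^T=(A-\nu I)_-$. Then $UF=F$ and $UH=0$, so $\nabla\mathcal L=0$ and $\mathcal L=f_\kappa(x)$.

By the Bézout inequality (Heintz (1983)), the complex zero set of $k$ polynomials of degree at most 2 has at most $2^k$ irreducible components. Since $\mathcal L$ is constant on each component of $\{\nabla\mathcal L=0\}$, the result follows. ∎

### 3.3 Pencils with an oscillating coordinate

Let $X(\tau,\xi)$ be an injective affine symmetric matrix function with constant trace and a leading block of order $t\ge1$. Here $\tau\in\mathbf R$ and $\xi\in\mathbf R^{t(t+1)/2}$, and $y$ denotes the first coordinate of $\xi$. Call $X$ a **regular pencil** if there is a smooth curve $\xi(\tau)$, $\tau\in J$, along which the following hold.

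**(R1)** The trailing block of $X$ is positive definite and $W=W(X)=0$.

**(R2)** The derivative $\partial W/\partial\xi$ is invertible, so that $(\tau,W)$ are coordinates near the curve.

**(R3)** In these coordinates $\nabla_Wy$ is positive definite.

The value of $y$ along the curve, as a function of $\tau$, is the *profile*. By the implicit function theorem and compactness of $J$, these conditions persist under small changes of the coefficients. The perturbed curve is locally unique and varies continuously in the $C^1$ norm. The order of a regular pencil can be increased by appending an identity matrix to the trailing block.

A first example is

$$\begin{bmatrix}1+y&\tau\\ \tau&1-y\end{bmatrix},\qquad\text{with } t=1\text{ and profile } -\sqrt{1-\tau^2}. \tag{3.3}$$

Here $\partial W/\partial y=1-\tau^2/(1-y)^2>0$ on the curve.

The next pencil repeatedly squares a complex number. Angle doubling has been used in semi-definite descriptions of polygons by Fawzi, Saunderson and Parrilo (2017). The placement of many independent scalar products inside one matrix product is borrowed from Ruzsa and Szemerédi (1978) and Strassen (1987).

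**Lemma 3.4** *Let $b$ be even, let $D\subseteq\{1,\dots,b\}$, and suppose $\ell=b|D|/2\ge3$. There are a regular pencil of order $5b$ and a linear function $\omega$ of $\xi$ such that all zeros of $\omega(\xi(\tau))$ in $J$ are simple and at least $2^{\ell-3}$ of them are interior. If $D$ contains no nontrivial three-term arithmetic progression, the profile is $-\sqrt{1-\tau^2}$.*

**Proof:** Let $\xi=(y,Z)$, where $Z\in\mathcal S_{4b}$ has trace zero. The pencil has the form

$$X=\begin{bmatrix}Z+\beta I&Y^T\\ Y&I\end{bmatrix},\qquad W=Z+\beta I-Y^TY,$$

where $\beta$ is constant and $Y=[\,Y'\ \ Y''\,]$ is linear in $(\tau,\xi)$. Index the rows of $Y$ by $1,\dots,b$, the columns of $Y'$ by $1,\dots,2b$, and those of $Y''$ by $1-b,\dots,b$.

A *cell* is a pair $c=(a,e)\in\{1,\dots,b\}\times D$. It owns the entries $Y'_c=Y'_{a,a+e}$ and $Y''_c=Y''_{a,a-e}$. Entries owned by no cell are zero. For a matrix in $\mathcal S_{4b}$, let $[c]$ denote the off-diagonal position determined by column $a+e$ of $Y'$ and column $a-e$ of $Y''$.

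Every term of $(Y^TY)[c]$ other than $Y'_cY''_c$ involves cells $(a',e')$ and $(a',e'')$ with $e'+e''=2e$ and $e'\ne e''$. Consequently

$$(Y^TY)[c]=Y'_cY''_c \tag{3.4}$$

holds if all cells with second coordinate greater than $e$ are empty. It holds without this condition if $D$ has no progression.

List the cells by increasing $e$, and group them into consecutive pairs $(c_j,\bar c_j)$, $j=0,\dots,\ell-1$. As $b$ is even, the two cells in a pair have the same $e$. To *load* a complex quantity $z$ into pair $j$ with weight $\sigma_j>0$, set

$$Y'_{c_j}=\sigma_j(\mathrm{Re}\,z+\mathrm{Im}\,z),\quad Y''_{c_j}=\sigma_j(\mathrm{Re}\,z-\mathrm{Im}\,z),\quad Y'_{\bar c_j}=\sigma_j\mathrm{Re}\,z,\quad Y''_{\bar c_j}=\sigma_j\mathrm{Im}\,z,$$

and increase $\beta$ by $3\sigma_j^2/(4b)$. This adds $3\sigma_j^2(1-|z|^2)$ to $\mathrm{tr}(W)$. Define the complex-valued linear functions

$$z_0=\tau+\mathrm iy,\qquad z_{j+1}=\sigma_j^{-2}\,(Z[c_j]+2\mathrm iZ[\bar c_j]).$$

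Starting from $Y=0$ and $\beta=0$, let $X^{(j)}$ be obtained by loading $z_0,\dots,z_j$ into pairs $0,\dots,j$, with $\sigma_0=1$. Each $X^{(j)}$ is injective and has constant trace. By (3.4),

$$z_{j+1}=z_j^2\quad\text{wherever } W(X^{(j)})=0. \tag{3.5}$$

We choose the weights inductively so that $X^{(j)}$ is regular and, on its curve,

$$z_j\ne0,\qquad \frac{d}{d\tau}\arg z_j>2^{j-1}. \tag{3.6}$$

For $j=0$ the coordinates $(\tau,W)$ are inverted by

$$y=-\sqrt{1-\tau^2-\mathrm{tr}(W)/3},\qquad Z=W-\beta I+Y^TY.$$

Thus $\nabla_Wy=I/(6|y|)$, and on the curve $\arg z_0$ has derivative $(1-\tau^2)^{-1/2}\ge1$.

Suppose the assertion holds for $j$. By (3.5), the function $z_{j+1}$ satisfies (3.6), with index $j+1$, on the curve of $X^{(j)}$. This function does not depend on $\sigma_{j+1}$, and $X^{(j+1)}\to X^{(j)}$ as $\sigma_{j+1}\to0$. Hence regularity and the strict inequalities persist for small $\sigma_{j+1}>0$.

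Take $X=X^{(\ell-1)}$ and $\omega=\mathrm{Re}\,z_\ell$. On the curve, $z_\ell\neq0$ and its argument has derivative greater than $2^{\ell-1}>2^{\ell-3}\pi$. This proves the statements about the zeros.

Finally, suppose $D$ has no progression. Put $y=-\sqrt{1-\tau^2}$. Form $\hat Y$ by loading the numbers $(\tau+\mathrm iy)^{2^k}$ into the pairs $k=0,\dots,j$, and put $Z=\hat Y^T\hat Y-\beta I$. These numbers have modulus one, so $\mathrm{tr}(Z)=0$. By (3.4), $z_k=(\tau+\mathrm iy)^{2^k}$ for $k\le j$. Hence $Y=\hat Y$ and $W(X^{(j)})=0$. As $\sigma_j\to0$, this explicit curve tends to the one for $j-1$. By induction and local uniqueness it is the curve of $X^{(j)}$ when $\sigma_j$ is small. ∎

### 3.4 A lemma on constrained critical points

In this section $w=(u,v)$ ranges over a product of Euclidean spaces, and $\Omega=\{(\tau,w):\tau\in J,\ |w|\le\rho\}$.

**Lemma 3.5** *Let $\Pi$ and $G$ be smooth near $\Omega$ and satisfy the following on $\Omega$.*

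*(a) $\Pi(\tau,u,0)=0$, and $\Pi\ge c|v|^2$ for some $c>0$.*

*(b) $\nabla_vG(\tau,u,0)=0$.*

*(c) $\langle u,\nabla_uG(\tau,u,0)\rangle>0$ for $u\ne0$, and $G(\tau,u,0)>0$ for $|u|=\rho$.*

*(d) The zeros of $G(\tau,0,0)$ are simple.*

*Let $T\subset J$ be a finite set on which $G(\tau,0,0)>0$. Then for all sufficiently small $\gamma>0$, every point of*

$$\Sigma=\{\,(\tau,w)\in\Omega:\ G=0,\ \ \Pi-\gamma\tau\le\gamma\,\}$$

*has the following properties.*

*(i) $|w|<\rho$ and $\tau\notin T$.*

*(ii) $\nabla G\ne0$.*

*(iii) If $\nabla(\Pi-\gamma\tau)$ is a multiple of $\nabla G$, then $w=0$.*

**Proof:** Consider first a zero of $G$ with $v=0$. By (c), $G(\tau,u,0)\ge G(\tau,0,0)$, so (i) holds there. By (c) and (d), $\nabla_{\tau,u}G\ne0$ there.

On $\Sigma$ we have $|v|^2\le2\gamma/c$. Compactness therefore shows that, for small $\gamma$, (i) holds on $\Sigma$ and $|\nabla_{\tau,u}G|$ is bounded below on $\Sigma$ by a positive constant independent of $\gamma$. This also gives (ii).

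Suppose $\nabla(\Pi-\gamma\tau)=\alpha\nabla G$. By (a), $\nabla\Pi$ vanishes where $v=0$. Thus $\nabla\Pi=O(|v|)$, and $\alpha=O(\sqrt\gamma)$. Taylor expansion in $v$, using (a) and (b), gives

$$\langle v,\nabla_v\Pi\rangle=2\Pi+O(|v|^3)\ge c|v|^2,\qquad \langle v,\nabla_vG\rangle=O(|v|^2).$$

For small $\gamma$ these force $v=0$. The remaining equations are $-\gamma=\alpha\,\partial G/\partial\tau$ and $0=\alpha\nabla_uG$. Hence $\alpha\ne0$, and $u=0$ by (c). ∎

### 3.5 Forcing the steps

Let $X_1(\tau,\xi_1)$ and $X_2(\tau,\xi_2)$ be regular pencils with the same profile, of orders $\kappa-1$ and $n-\kappa-1$. Denote the orders of their leading blocks by $t_1,t_2$, and the first coordinates of $\xi_1,\xi_2$ by $y_1,y_2$.

Let $\omega$ be a linear function of $(\xi_1,\xi_2)$, and write $\omega(\tau)$ for its value on the two curves. Assume that its zeros in $J$ are simple, and that the interior ones are $\tau_0<\cdots<\tau_{L+1}$.

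Define the matrix of order $n$

$$M=\begin{bmatrix}X_1&C_{12}&C_{13}\\ C_{12}^T&-X_2&C_{23}\\ C_{13}^T&C_{23}^T&B\end{bmatrix}, \tag{3.7}$$

where $B\in\mathcal S_2$ is a variable matrix of trace zero. The leading indices of $M$ are those of $X_1$ and $X_2$ together with both indices of $B$. An entry of $C_{ij}$ is an independent variable if both of its indices are leading, and is zero otherwise. Put

$$t=t_1+t_2+2,\qquad r=\kappa-1-t_1,\qquad s=n-\kappa-1-t_2 .$$

The problem is

$$A(x)=M-\frac{\gamma\tau+\mathrm{tr}(X_1)}{\kappa}\,I, \tag{3.8}$$

where $x=(\tau,\xi_1,\xi_2,B,C)$ ranges over the hyperplane

$$E\equiv y_1-y_2-\epsilon\,\omega=0. \tag{3.9}$$

This hyperplane has dimension $m=t(t+1)/2-1$, the generic dimension for Case 2 of Overton and Womersley (1993, Section 3.6).

**Theorem 3.6** *For suitable $\epsilon,\gamma>0$, the function $f_\kappa$ has bounded level sets, and there are nondegenerate critical kinks $x^1,\dots,x^L$ of type $(r,s)$, none of them optimal. For $j<L$ a splitting step from $x^j$ exists, and every such step ends at $x^{j+1}$.*

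**Proof:** Let $U_0=\mathrm{diag}(I,0,\frac12I)$, partitioned as in (3.7). It has trace $\kappa$, and $\langle U_0,M\rangle=\mathrm{tr}(X_1)$ is constant. By (F1),

$$f_\kappa(x)=\Pi-\gamma\tau,\qquad\text{where}\quad \Pi=f_\kappa(M)-\langle U_0,M\rangle\ge0. \tag{3.10}$$

*Coordinates.* Ignore (3.9) for the moment. Introduce a scalar $\nu$, and let $N=M-\nu I$ and $W=W(N)$. The matrix $K$ of Section 2 is block diagonal with respect to (3.7). The off-diagonal blocks of $W$ are the variable parts of the $C_{ij}$, and

$$W_{11}=W(X_1-\nu I),\qquad W_{22}=-W(X_2+\nu I),\qquad W_{33}=B-\nu I .$$

In particular $\nu=-\mathrm{tr}(W_{33})/2$. By (R2), $(\tau,W)$ are coordinates for $(x,\nu)$ near the curve $\xi_i=\xi_i(\tau)$, $B=0$, $C=0$, $\nu=0$. These coordinates do not involve $\epsilon$ or $\gamma$. Near the curve, the trailing block of $N$ has $r$ positive and $s$ negative eigenvalues.

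In these coordinates $E$ depends only on $\tau$ and the diagonal blocks of $W$, and $E(\tau,0)=-\epsilon\omega(\tau)$. By (R3) there are $\rho,c>0$ such that, for all small $\epsilon$,

$$\nabla_{W_{11}}E\ge cI,\qquad \nabla_{W_{22}}E\ge cI\qquad(\tau\in J,\ |W|\le\rho^2). \tag{3.11}$$

Fix such an $\epsilon$ with $\epsilon|\omega(\tau)|<c\rho^2$ on $J$. From now on only $\gamma$ is decreased.

*Upward and downward splitting.* Let $\mathcal M^+=\mathcal M_{r+t_1,s}$ and $\mathcal M^-=\mathcal M_{r,s+t_2}$. Both are of the form (3.1). By inertia, the pairs $(x,\nu)$ in the coordinate neighbourhood with $x\in\mathcal M^\pm$ and $\nu=\lambda_\kappa(M)$ are exactly those with

$$E=0,\qquad W=\pm ww^T .$$

Here $w$ has $t$ rows. It has $t_1$ columns for the upper sign and $t_2$ for the lower sign. Divide its rows into blocks $w_1,w_2,w_3$. For the upper sign put $u=w_1$ and $v=(w_2,w_3)$. For the lower sign put $u=w_2$ and $v=(w_1,w_3)$. Regard $\Pi$ and $G=\pm E$ as functions of $(\tau,u,v)$.

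We verify the hypotheses of Lemma 3.5. Condition (b) holds because $G$ is even in $v$, and (d) was assumed. By (3.11),

$$\langle u,\nabla_uG\rangle\ge2c|u|^2,\qquad G(\tau,u,0)\ge c|u|^2-\epsilon|\omega(\tau)|,$$

which gives (c).

The matrix $N$ has fewer than $\kappa$ positive eigenvalues and fewer than $n-\kappa$ negative ones. Since $\Pi$ is unchanged when $M$ is replaced by $N$,

$$\Pi=\mathrm{tr}(N_+)-\langle U_0,N\rangle=\langle I-U_0,N_+\rangle+\langle U_0,N_-\rangle. \tag{3.12}$$

For the upper sign $N$ always has exactly $s$ negative eigenvalues, and for the lower sign exactly $r$ positive ones. The sum of these eigenvalues is smooth, because they are separated from the others. So $\Pi$ is smooth.

If $v=0$, then $\nu=0$, $B=0$, $C=0$ and $X_1,X_2\ge0$, so $\Pi=0$. Now let $K_v$ consist of the columns of $K$ corresponding to the rows of $v$. For the upper sign these columns are bounded and supported in blocks 2 and 3. Hence $I-U_0\ge c'K_vK_v^T$ for a constant $c'>0$, and

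$$\Pi\ge c'\,\mathrm{tr}(K_v^TN_+K_v)\ge c'\,\mathrm{tr}(K_v^TNK_v)=c'|v|^2 .$$

For the lower sign use $U_0\ge c'K_vK_v^T$ and $N_-\ge-N$. This proves (a).

Let $\bar\tau_j=(\tau_j+\tau_{j+1})/2$. Apply Lemma 3.5 for each sign, taking for $T$ the midpoints at which $G(\tau,0,0)>0$. Denote the resulting sets by $\Sigma^\pm$.

*Every point of $\Sigma^\pm$ is nondegenerate.* Otherwise, by (2.1), there is a nonzero $\Theta\in\mathcal S_t$ with $\Theta w=0$ such that $K\Theta K^T$ is orthogonal to $I$ and to all $A_k$. The linear form $\langle\Theta,dW\rangle$ then vanishes whenever $dE=0$, so it is a nonzero multiple of $dE$. But a variation of $(\tau,w)$ gives

$$dW=\pm(dw\,w^T+w\,dw^T), \tag{3.13}$$

which is orthogonal to $\Theta$. Hence $\nabla G=0$, contradicting (ii).

*Every critical kink in $\Sigma^\pm$ has $w=0$.* A variation of $(\tau,w)$ with $dG=0$ gives a direction $d$ in the hyperplane (3.9). The quadratic form (3.13) vanishes on $\ker W$, so $Q^T\dot A(d)Q$ is a multiple of $I$. By (F2) and (2.2), $f'_\kappa(x;d)=\langle U,\dot A(d)\rangle=0$. Thus $\nabla(\Pi-\gamma\tau)$ is a multiple of $\nabla G$, and (iii) applies.

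*The dual matrices.* Let $x^j$ be the point with $\tau=\tau_j$ and $W=0$. It has type $(r,s)$ and value $-\gamma\tau_j$, and it lies in both $\Sigma^+$ and $\Sigma^-$. At this point put

$$\Theta=\frac{\gamma}{\epsilon\,\omega'(\tau_j)}\nabla_WE,\qquad U=U_0+K\Theta K^T .$$

When $dE=0$ we have $\langle\Theta,dW\rangle=\gamma\,d\tau$. By (2.1) this says

$$\langle K\Theta K^T,\ dM-d\nu\,I\rangle=\gamma\,d\tau .$$

Since $d\nu$ is arbitrary, $\mathrm{tr}(U)=\kappa$. Equation (3.8) then gives $\langle U,dA\rangle=0$.

At $x^j$ we have $M=\mathrm{diag}(X_1,-X_2,0)$, so we may take $K=QS$ with $S$ nonsingular and block diagonal. Hence $x^j$ is critical, with

$$\tilde U=\mathrm{diag}(I,0,\tfrac12I)+S\Theta S^T .$$

The matrix $\Theta$ is block diagonal. For small $\gamma$, (3.11) gives the following alternatives.

- If $\omega'(\tau_j)>0$, exactly $t_1$ eigenvalues of $\tilde U$ exceed 1 and the others lie in $(0,1)$.
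- If $\omega'(\tau_j)<0$, exactly $t_2$ eigenvalues of $\tilde U$ are negative and the others lie in $(0,1)$.

In neither case is $x^j$ optimal.

*The steps.* Fix $1\le j<L$, and let $\pm$ be the sign of $\omega'(\tau_j)$. By these alternatives, the path of any splitting step from $x^j$ lies in

$$\{\,x\in\mathcal M^\pm: f_\kappa(x)\le\gamma\,\}. \tag{3.14}$$

The function $G(\tau,0,0)=\mp\epsilon\omega(\tau)$ is positive at $\bar\tau_{j-1}$ and $\bar\tau_{j+1}$. Let $\mathcal C_j$ be the set of $x$ given by the points of $\Sigma^\pm$ with $\bar\tau_{j-1}\le\tau\le\bar\tau_{j+1}$. This set is compact, and by (i) it is relatively open in (3.14). The path therefore stays in $\mathcal C_j$.

The end point of the path is nondegenerate, hence critical by Lemma 3.1. The only critical kinks in $\mathcal C_j$ are $x^j$ and $x^{j+1}$, so the end point is $x^{j+1}$.

To see that a step exists, fix $u_0$ of rank one and norm one. By (c), for $\tau_j\le\tau\le\tau_{j+1}$ the equation $G(\tau,\alpha u_0,0)=0$ has a unique root $\alpha\in[0,\rho)$. The root is continuous in $\tau$ and vanishes at both ends. This gives a path from $x^j$ to $x^{j+1}$ on which $W$ has rank at most one and $f_\kappa=-\gamma\tau$. A minimizer of $f_\kappa$ over $\mathcal C_j$ is a local minimizer on $\mathcal M^\pm$. It has $w=0$ by (ii) and (iii), so it is $x^{j+1}$.

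*Level sets.* Suppose $\Pi=0$. By (F1), $U_0$ has the form $PP^T+Q\tilde UQ^T$ for the matrix $M$. It therefore commutes with $M$, so $C=0$. Its eigenvectors for $\frac12$ lie in the range of $Q$, so $B=\lambda_\kappa(M)I$. As $\mathrm{tr}(B)=0$, both $B$ and $\lambda_\kappa(M)$ vanish. Now (3.12), with $N=M$, gives $X_1,X_2\ge0$.

The pencils are injective with constant trace, so $\{\Pi=0\}$ is bounded. The convex function $\Pi$ consequently grows at least linearly at infinity. For small $\gamma$, so does $f_\kappa$. ∎

### 3.6 The lower bound

**Theorem 3.7** *There are absolute constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and $3\le\kappa\le n-3$, there are an affine $A(x)$ of order $n$, for which $f_\kappa$ has bounded level sets, and a nondegenerate critical kink $x^1$, such that every run from $x^1$ to a minimizer has length at least $L$, where*

$$\log_2L\ge\max\{\,n^2\exp(-C\sqrt{\log n}),\ (\kappa^*)^2/60\,\}.$$

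*The first $L$ points are the same in all such runs.*

**Proof:** By Behrend (1946), there is an absolute constant $C_0$ such that, for large $b$, the set $\{1,\dots,b\}$ has a subset $D$ without three-term progressions and with $|D|\ge b\exp(-C_0\sqrt{\log b})$.

Take the largest even $b$ with $5b\le n/2-1$. Use the pencil of Lemma 3.4 for the larger of $X_1,X_2$, and use (3.3) for the smaller. They have the same profile. Since $\kappa^*-1\ge2$, both can be enlarged to the required orders. Theorem 3.6 applies with $L+2\ge2^{b|D|/2-3}$, which gives the first bound.

The second bound exceeds the first only when $\kappa^*$ is large. In that case take the largest even $b$ with $5b\le\kappa^*-1$. Let both $X_1$ and $X_2$ be enlarged copies of the pencil for $D=\{1,\dots,b\}$, with $\omega$ taken from one copy. Then $L+2\ge2^{b^2/2-3}$, and $b^2/2\ge(\kappa^*-11)^2/50$. ∎

**Remark:** The proof of Theorem 3.6 uses only that a step ends at a critical kink of lower value. The lower bound therefore also holds if a step may stop at a critical kink which is not a local minimizer. Theorem 3.2 does require local minimizers.

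**Remark:** The method imposes the full multiplicity found at the end of each step. A method which instead keeps working indices $(r',s')$, and only ever increases them, can make at most $n$ such increases. This is the two-sided form of the rank-increasing strategy of Journée, Bach, Absil and Sepulchre (2010), and Theorem 3.7 does not apply to it.

**Remark:** For fixed $\kappa\ge3$, a factor $\exp(O(\sqrt{\log n}))$ remains between the exponents in Theorems 3.3 and 3.7. Whether it can be removed is left open.

## 4 The largest eigenvalue in absolute value

Let $\zeta=g_1(x)>0$. Let $t^+$ and $t^-$ be the multiplicities of the eigenvalues $\zeta$ and $-\zeta$, with orthonormal eigenvector matrices $Q_+$ and $Q_-$. The point is *nondegenerate* if $(I,I)$ and the pairs $(Q_+^TA_kQ_+,\,-Q_-^TA_kQ_-)$ span $\mathcal S_{t^+}\times\mathcal S_{t^-}$. It is *critical* if there are symmetric $\tilde U,\tilde V$ with

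$$\mathrm{tr}(\tilde U)+\mathrm{tr}(\tilde V)=1,\qquad \langle A_k,\ Q_+\tilde UQ_+^T-Q_-\tilde VQ_-^T\rangle=0,\quad k=1,\dots,m. \tag{4.1}$$

It is optimal if and only if these can be chosen positive semi-definite (Overton (1988); Overton and Womersley (1993, Section 4.3)).

Let $\mathcal N_{a,a'}$ be the set of points with $t^+\ge a$ and $t^-\ge a'$. A splitting step is defined as in Section 3.1, using the set $\mathcal N_{t^+-p,\,t^--q}$. Here $p$ and $q$ are at most the numbers of negative eigenvalues of $\tilde U$ and $\tilde V$. The two ends of the spectrum now play the roles of upward and downward splitting.

**Theorem 4.1** *Every run for $g_1$ has length at most $2^{8n^2+2n+1}$. For all large $n$ there are an affine $A(x)$ of order $n$, for which $g_1$ has bounded level sets, and a nondegenerate critical point from which every run to a minimizer has length at least $2^{n^2/240}$.*

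**Proof:** A solution of (4.1) gives a critical point of the cubic (3.2) for $\mathrm{diag}(A,-A)$ and $\kappa=1$, with value $g_1(x)$. This proves the upper bound.

For the lower bound take the largest even $b$ with $10b+2\le n$. Let $X_1,X_2$ be copies of the pencil in Lemma 3.4 for $D=\{1,\dots,b\}$, enlarged so that their orders sum to $n-2$. Define $t_i$, $\omega$, $\tau_j$ and $L$ as in Section 3.5. Then $L\ge2^{n^2/240}$ for large $n$. Put

$$M_i=\begin{bmatrix}X_i&c_i\\ c_i^T&0\end{bmatrix},\qquad A=\begin{bmatrix}(R-\gamma\tau)I-M_1&0\\0&M_2-(R-\gamma\tau)I\end{bmatrix}+\eta I .$$

The vector $c_i$ is variable in the leading positions of $X_i$ and zero elsewhere. The scalar $\eta$ is a variable, $R$ is a constant, and (3.9) is imposed. The last index of each $M_i$ is counted as leading.

Treat $\zeta$ as a further variable, and set

$$\nu_1=\zeta-R+\gamma\tau-\eta,\qquad \nu_2=\zeta-R+\gamma\tau+\eta .$$

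The first block of $\zeta I-A$ is $M_1+\nu_1I$, and the second block of $\zeta I+A$ is $M_2+\nu_2I$. Let $W_i=W(M_i+\nu_iI)$. Its last diagonal entry is $\nu_i$, and

$$\zeta=R-\gamma\tau+\tfrac12(\nu_1+\nu_2). \tag{4.2}$$

By (R2), $(\tau,W_1,W_2)$ are coordinates for $(\tau,\xi_1,\xi_2,c_1,c_2,\nu_1,\nu_2)$ near the curve $W_1=W_2=0$. Choose $R$ so large that, on a bounded coordinate neighbourhood and for $\gamma\le1$, the first block of $A$ is positive definite and the second is negative definite.

The function $E$ depends on $W_i$ only through $\nu_i$ and the first $t_i$ by $t_i$ block $W_i'$. Fix $\rho$, $c$ and $\epsilon$ as before, with (3.11) replaced by

$$\nabla_{W_1'}E\ge cI,\qquad \nabla_{W_2'}E\le-cI .$$

For $1\le p\le t_1$, the points of $\mathcal N_{t_1+1-p,\,t_2+1}$ in this neighbourhood, with $\zeta=g_1$, are given by

$$E=0,\qquad W_1=ww^T,\qquad W_2=0,$$

where $w$ has $p$ columns. Let $v$ be the last row of $w$ and $u$ the remaining rows. By (4.2), $g_1=R+\Pi-\gamma\tau$ with $\Pi=|v|^2/2$. Thus $\Pi$ and $G=E$ satisfy (a)–(d) of Lemma 3.5. The same holds for $\mathcal N_{t_1+1,\,t_2+1-q}$, $1\le q\le t_2$, with the blocks interchanged and $G=-E$. Take $\gamma$ small enough for these finitely many applications of the lemma, with $T$ chosen as before.

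Let $x^j$ be the point with $\tau=\tau_j$ and $W_1=W_2=0$. Since $\omega'(\tau_j)\ne0$, the pair $(W_1,W_2)$ gives local coordinates for $(x,\zeta)$ on $E=0$. By (2.1), $x^j$ is nondegenerate. In these coordinates (4.2) gives

$$d\zeta=\langle\Theta_1,dW_1\rangle+\langle\Theta_2,dW_2\rangle,\qquad \Theta_i=\mathrm{diag}(0,\tfrac12)-\frac{\gamma}{\epsilon\,\omega'(\tau_j)}\nabla_{W_i}E .$$

By (2.1), this identity is (4.1), with $\tilde U$ and $\tilde V$ congruent to $\Theta_1$ and $\Theta_2$. If $\omega'(\tau_j)>0$ and $\gamma$ is small, then $\Theta_1$ has exactly $t_1$ negative eigenvalues and $\Theta_2$ is positive definite. If $\omega'(\tau_j)<0$, the roles are reversed.

Thus $x^j$ is not optimal, and every step from it uses one of the sets just described, with $G(\tau,0,0)>0$ at $\bar\tau_{j-1}$ and $\bar\tau_{j+1}$. By (i), the path stays between these two values of $\tau$, with $|w|<\rho$. Its end point locally minimizes $\Pi-\gamma\tau$ on $G=0$. Hence $w=0$ by (ii) and (iii), and the end point is $x^{j+1}$. The rank-one path in the proof of Theorem 3.6 shows that the step exists.

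Finally, $g_1\ge R-\gamma\tau+\Pi_0$, where

$$\Pi_0=\max\{\lambda_1(-M_1)+\eta,\ \lambda_1(-M_2)-\eta\}\ge|\eta| .$$

The convex function $\Pi_0$ vanishes exactly when $\eta=0$ and $M_1,M_2\ge0$. These conditions force $c_1=c_2=0$ and define a nonempty bounded set. So $g_1$ has bounded level sets for small $\gamma$. ∎

## A Appendix

This Appendix shows that the zero pattern in (3.7) is not essential. In particular, the examples of Theorem 3.7 can be taken rational, and no genericity assumption excludes them.

**Theorem A.1** *The conclusions of Theorem 3.6 hold for every affine symmetric matrix function whose coefficients are sufficiently close to those of (3.8), with the $x^j$ replaced by nearby points.*

**Proof:** Linear growth of $f_\kappa$ persists, so the level sets remain bounded and steps exist.

At $x^j$, the Schur complement map in the proof of Lemma 3.1 has an invertible derivative, since $m+1=t(t+1)/2$. The perturbed problem therefore has a unique kink $\hat x^j$ of type $(r,s)$ near $x^j$. It is nondegenerate, and the square linear system (2.2) has a solution close to the original one. The alternatives for the dual eigenvalues persist, as do the inequalities $\gamma>f_\kappa(\hat x^1)>\cdots>f_\kappa(\hat x^L)$.

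Fix $j<L$. Choose a compact neighbourhood $O$ of $\mathcal C_j$ which meets (3.14) only in $\mathcal C_j$. By compactness, the perturbed version of (3.14) misses the boundary of $O$. So a step from $\hat x^j$ stays in $O$. It remains to show that all points of the perturbed set in $O$ are nondegenerate, and that only $\hat x^j$ and $\hat x^{j+1}$ are critical.

Take perturbations tending to zero, and points $z^i\in O$ in the corresponding sets. Pass to a subsequence on which the type is constant, $z^i\to z\in\mathcal C_j$, and the eigenvector matrices converge to $\bar P$ and $\bar Q$. The range of $\bar Q$ lies in the eigenspace of $\lambda_\kappa$ at $z$. Since $z$ is nondegenerate, $I$ and the matrices $\bar Q^TA_k\bar Q$ span the symmetric matrices of their order. Hence $z^i$ is nondegenerate for large $i$.

If the $z^i$ are critical, the same spanning property bounds their dual matrices. Taking a limit in (2.2) shows that $z$ is critical, so $z$ is $x^j$ or $x^{j+1}$. If the multiplicity at $z^i$ were less than $t$, an eigenvector joining the cluster in the limit would give the dual matrix at $z$ an eigenvalue equal to 0 or 1. There is no such eigenvalue. Thus $z^i$ has type $(r,s)$, and it equals $\hat x^j$ or $\hat x^{j+1}$ for large $i$. ∎

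## REFERENCES

1. E. Bach, Y. Disser, S. Huiberts and N. Mosis (2025), "An unconditional lower bound for the active-set method in almost-linear programming", arXiv:2507.16648.

2. F. A. Behrend (1946), "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences of the U.S.A.* **32**, pp. 331-332.

3. Y. Disser and N. Mosis (2025), "An unconditional lower bound for the active-set method on the hypercube", in: *Integer Programming and Combinatorial Optimization*, Springer, pp. 213-227.

4. H. Fawzi and M. Safey El Din (2018), "A lower bound on the positive semidefinite rank of convex bodies", *SIAM Journal on Applied Algebra and Geometry* **2**, pp. 126-139.

5. H. Fawzi, J. Saunderson and P. A. Parrilo (2017), "Equivariant semidefinite lifts of regular polygons", *Mathematics of Operations Research* **42**, pp. 472-494.

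6. J. Heintz (1983), "Definability and fast quantifier elimination in algebraically closed fields", *Theoretical Computer Science* **24**, pp. 239-277.

7. M. Journée, F. Bach, P.-A. Absil and R. Sepulchre (2010), "Low-rank optimization on the cone of positive semidefinite matrices", *SIAM Journal on Optimization* **20**, pp. 2327-2351.

8. G. Kalai (1992), "Upper bounds for the diameter and height of graphs of convex polyhedra", *Discrete and Computational Geometry* **8**, pp. 363-372.

9. V. Klee and G. J. Minty (1972), "How good is the simplex algorithm?", in: O. Shisha ed., *Inequalities III*, Academic Press, New York, pp. 159-175.

10. M. L. Overton (1988), "On minimizing the maximum eigenvalue of a symmetric matrix", *SIAM Journal on Matrix Analysis and Applications* **9**, pp. 256-268.

11. M. L. Overton and R. S. Womersley (1993), "Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices", *Mathematical Programming* **62**, pp. 321-357. Section and theorem numbers refer to the manuscript of June 1991.

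12. M. L. Overton and R. S. Womersley (1995), "Second derivatives for optimizing eigenvalues of symmetric matrices", *SIAM Journal on Matrix Analysis and Applications* **16**, pp. 697-718.

13. G. Pataki (1996), "Cone-LP's and semidefinite programs: geometry and a simplex-type method", in: *Integer Programming and Combinatorial Optimization*, Springer, pp. 162-174.

14. I. Z. Ruzsa and E. Szemerédi (1978), "Triple systems with no six points carrying three triangles", *Colloquia Mathematica Societatis János Bolyai* **18**, pp. 939-945.

15. A. Shapiro and M. K. H. Fan (1995), "On eigenvalue optimization", *SIAM Journal on Optimization* **5**, pp. 552-569.

16. V. Strassen (1987), "Relative bilinear complexity and matrix multiplication", *Journal für die reine und angewandte Mathematik* **375/376**, pp. 406-443.
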